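\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\numberwithin{equation}{section}

\title{Faster than Time Stepping: Waves and Reverse-Time Migration\\ in Media of Any Positive Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explicit finite difference scheme needs about $N^{d+1}$ operations to carry a wave across a grid with $N$ points in each of $d$ directions. Fourier integral operators (FIOs) lower this count when the medium is smooth. We show that any positive amount of smoothness is enough for a power saving, in every dimension. Consider a stable, linear, time-invariant nearest-neighbor scheme whose coefficients have fractional smoothness $s>0$ in the mean, as H\"older media and media of bounded variation do. We reproduce $N$ steps of the scheme to accuracy $\eps$ in $O(N^{d+1-\gamma}\log(1/\eps))$ arithmetic operations, where $\gamma>0$ depends only on $d$ and $s$. The initial data are arbitrary, and sources and receivers may fill a hypersurface. The same bound covers the imaging condition of reverse-time migration, and hence the gradient used in waveform inversion.

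The algorithm treats a locally frozen medium with the FFT. The residual need not have low rank, but it is small and the same at all times, so it can be applied to many snapshots at once by fast matrix multiplication. When both wavefields are FIOs in a smooth time-independent medium, parabolic scaling lowers the exponent of the imaging condition, with a smooth time taper, to $d+(d-1)(\omega-1)/d$ up to an arbitrarily small loss. Here $\omega$ is the exponent of matrix multiplication. We also show that any power saving for the general class of schemes yields subcubic matrix multiplication. The results are asymptotic, and the savings are small.
\end{abstract}

\section{Introduction}

This paper is about the cost of two computations which underlie wave-based imaging. The first is to advance a solution of a hyperbolic equation, such as
\[
\frac{\pd^2u}{\pd t^2}=c^2(x)\,\Delta u,\qquad x\in[0,1]^d,
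\]
over a time comparable to the crossing time of the domain. The second is to correlate two solutions,
\begin{equation}\label{eq:image}
I(x)=\int_0^1u_1(t,x)\,\overline{u_2(t,x)}\dif t .
\end{equation}
If $u_1$ is emitted by the sources and $u_2$ is the recorded data sent backward in time, then \eqref{eq:image} is the imaging condition of reverse-time migration \cite{claerbout}. Up to derivatives of the fields, it is also the gradient of the data misfit with respect to the medium \cite{tarantola}.

On a grid of $N^d$ points, both problems have $O(N^d)$ inputs and outputs. The standard algorithms nevertheless visit all $N^{d+1}$ points of space-time.

\subsection{Wave computations}

For constant $c$, the FFT jumps over any number of time steps. For smooth $c$, the jump is made by a Fourier integral operator. Cand\`es, Demanet and Ying \cite{cdy07} gave a general fast algorithm for such operators, with propagation and migration as their motivation. They split the kernel, on pieces of parabolic size, into a factor suited to the FFT and a residual of low rank. Their later butterfly algorithm \cite{cdy09} is nearly linear.

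Two things are left out of this theory. First, realistic media are not smooth. Below $C^{1,1}$ the rays need not be unique, and inhomogeneities at the scale of the wavelength scatter energy in all directions. Second, \eqref{eq:image} is bilinear. For a general pair of fields, a fast propagator does not by itself make the integral cheap, because the integrand oscillates on the scale of one time step. We address both.

\subsection{Discretization}\label{sec:discrete}

We take the output of a finite difference scheme as the object to be computed. Let $d\ge2$, let $N$ be a power of two, and put $X=(\Z/N\Z)^d$. A state is a map $U:X\to\C^m$, and one time step is
\begin{equation}\label{eq:scheme}
(AU)(x)=\sum_{|e|\le1}A_e(x)\,U(x+e),
\end{equation}
where each $A_e(x)$ is an $m\times m$ matrix. Lengths of spatial and frequency vectors are measured in the maximum norm, and $\|\cdot\|$ is the $\ell^2$ norm or the associated operator norm. We call $\sigma(x)=(A_e(x))_e$ the stencil at $x$, and write $|\sigma(x)|$ for the Euclidean norm of its entries. Sources and receivers lie in a set $\Gamma\subset X$.

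Fix $0<s\le1$, $1\le p\le\infty$ and $K,M\ge1$. We assume the following.
\begin{itemize}
\item[(A1)] \emph{Stability.} $\|A^n\|\le K$ for $0\le n\le N$.
\item[(A2)] \emph{Some smoothness.} For all $y\in\Z^d$,
\[
\Big(N^{-d}\sum_{x\in X}|\sigma(x+y)-\sigma(x)|^p\Big)^{1/p}\le M\,(|y|/N)^s,
\]
with a maximum on the left when $p=\infty$.
\item[(A3)] \emph{Thin acquisition.} For every power of two $b\le N$, the set $\Gamma$ meets at most $M(N/b)^{d-1}$ of the dyadic cubes of side $b$.
\end{itemize}
The weakest form of (A2) is $p=1$. It allows H\"older coefficients of any exponent, coefficients of bounded variation, and jumps of order one across interfaces. It also allows a Lipschitz medium plus a completely arbitrary perturbation of size $N^{-s}$, so the medium may have $N^d$ independent parameters. The Appendix checks the assumptions for the staggered acoustic scheme.

The forward and adjoint fields are defined for $0\le n<N$ by
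\begin{equation}\label{eq:fields}
U_{n+1}=AU_n+f_n,\qquad W_n=A^*W_{n+1}+r_n ,
\end{equation}
where $U_0$ and $W_N$ are arbitrary and $f_n,r_n$ are supported on $\Gamma$. We normalize the data by
\begin{equation}\label{eq:norm}
\|U_0\|+\sum_n\|f_n\|\le1,\qquad \|W_N\|+\sum_n\|r_n\|\le1 .
\end{equation}
The discrete image is the family of $m\times m$ matrices
\begin{equation}\label{eq:dimage}
I_e(x)=\sum_{n=0}^{N-1}U_n(x+e)\,W_{n+1}(x)^*,\qquad x\in X,\quad |e|\le1 .
\end{equation}
If the $r_n$ and $W_N$ are the derivatives of a misfit with respect to the traces and to $U_N$, then the first variation of that misfit is $\mathrm{Re}\sum_{x,e}\mathrm{tr}\,(\delta A_e(x)\,I_e(x))$. Thus \eqref{eq:dimage} is the full gradient.

\begin{theorem}\label{thm:main}
There is $\gamma=\gamma(d,s,p)>0$ with the following property. Assume (A1)--(A3) and \eqref{eq:norm}, and let $0<\eps\le1/2$. A deterministic algorithm computes the final state $U_N$, all the traces $U_n|_\Gamma$, and the image \eqref{eq:dimage}, each entry with error at most $\eps$, in
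\[
O\big(N^{d+1-\gamma}\log(1/\eps)\big)
\]
operations. The implied constant depends only on $d,m,s,p,K,M$.
\end{theorem}

We count exact arithmetic operations and comparisons, including all preprocessing. The constants in (A1)--(A3) and the roots of unity are taken as given. An explicit $\gamma$ appears in \eqref{eq:gamma}.

\subsection{A residual that is used many times}

Let $F=A^b$ advance the solution by $b$ steps, where $b$ is a small power of $N$. Freeze the coefficients on blocks somewhat larger than $b$, and let $G$ be the corresponding propagator. Away from a small bad set, $G$ is applied with local FFTs. We write
\[
F=G+(F-G).
\]
The residual $F-G$ has about $b^d$ entries per row, and we have no low rank structure to exploit. Applying it to one vector costs more than taking $b$ time steps.

Two other properties make up for this. The residual is small, so it can be moved to the right-hand side of an iteration which converges over a window of many jumps. Within one iteration, all the vectors to which it must be applied are then known in advance. The residual is also independent of time, so these applications form products of \emph{matrices}. Fast matrix multiplication makes the cost per grid point and per vector a smaller power of $b$ than the cost $b$ of time stepping.

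The image is handled in a similar way. It depends on the snapshots at times $0,b,2b,\dots$ only through their covariance at nearby points, and this covariance is another matrix product.

In a smooth medium one can do better for the image. Put $\e(\tau)=e^{2\pi i\tau}$ and $z=(t,x)$, and suppose that the two fields are FIOs,
\begin{equation}\label{eq:fio}
u_j(z)=\sum_{\xi\in\Omega}a_j(z,\xi)\,\e(\Phi_j(z,\xi))\,\hat f_j(\xi),\qquad j=1,2,
\end{equation}
where $\Omega$ consists of the nonzero integer points of $[-N/2,N/2)^d$. We make two assumptions, for $z$ in a neighborhood of $[0,1]^{1+d}$.
\begin{itemize}
\item[(B1)] The phases are real, smooth for $\xi\ne0$, and homogeneous of degree one in $\xi$. The amplitudes obey $|\pd_z^\alpha\pd_\xi^\beta a_j|\le C_{\alpha\beta}|\xi|^{-|\beta|}$ for $|\xi|\ge1$. The amplitude $a_1$ contains a taper: it vanishes unless $t$ lies in a fixed compact subset of $(0,1)$.
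\item[(B2)] The phases solve time-independent eikonal equations $\pd_t\Phi_j=\lambda_j(x,\nabla_x\Phi_j)$. Uniformly in $x$, the function $\lambda_j(x,k)$ is Lipschitz and homogeneous of degree one in $k$, and $|\lambda_j(x,k)|\ge c_0|k|$ with $c_0>0$.
\end{itemize}
The wave equation before caustics corresponds to $\lambda_j=\pm c(x)|k|$. In this setting we also allow, at unit cost, rounding, exponentials, and evaluation of the phases, the amplitudes and their derivatives up to a fixed order.

\begin{theorem}\label{thm:fio}
Assume (B1) and (B2), and fix $D,\eta>0$. The image \eqref{eq:image} of the fields \eqref{eq:fio} can be computed at all points of $N^{-1}\Z^d\cap[0,1)^d$, with error $O(N^{-D})\|\hat f_1\|_{\ell^1}\|\hat f_2\|_{\ell^1}$, in
\[
O\big(N^{d+(d-1)(\omega-1)/d+\eta}\big)
\]
operations, where $\omega$ is the exponent of matrix multiplication.
\end{theorem}

This exponent is below $d+1$ when $\omega<2+1/(d-1)$, which is known for $d=2$ and $d=3$. In the plane it equals $(3+\omega)/2$. If $\omega=2$, this is the exponent $5/2$ that \cite{cdy07} obtained for a single linear FIO, and it comes from the same parabolic scaling.

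\subsection{Outline of the algorithm}

The algorithm of Theorem \ref{thm:main} has four steps.
\begin{enumerate}
\item Assemble the banded matrix $F=A^b$, and freeze the medium to obtain $G$.
\item Compute every $b$th forward state, one time window after another. In each window, alternate a sequential sweep with $G$ and a simultaneous application of $F$ to all the snapshots.
\item Do the same for the adjoint field.
\item Form the banded covariance of the two families of snapshots, and convert it into the image. Near $\Gamma$, use ordinary time stepping.
\end{enumerate}

\subsection{Significance}

Time stepping is the method of choice for rough media because it asks nothing of the coefficients. Fast methods based on high-frequency asymptotics ask for a good deal. Theorem \ref{thm:main} shows that geometrical optics is not what decides whether the exponent $d+1$ can be lowered. The theorem uses no rays, it keeps all orders of multiple scattering, and its exponent does not depend on the accuracy. It applies in three dimensions and to systems.

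Table \ref{tbl} lists some exponents. Neither theorem depends on the recently announced bound $\omega\le9/4$ \cite{openai}, but we show its effect.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|cc|cc|}
\hline
& \multicolumn{2}{c|}{using \cite{legall,alman}} & \multicolumn{2}{c|}{using \cite{openai}}\\
& $d=2$ & $d=3$ & $d=2$ & $d=3$\\
\hline
time stepping & 3 & 4 & 3 & 4\\
bounded variation ($s=p=1$) & 2.945 & 3.979 & 2.929 & 3.971\\
Lipschitz ($s=1$, $p=\infty$) & 2.924 & 3.971 & 2.889 & 3.953\\
image of two FIOs & 2.686 & 3.915 & 2.626 & 3.834\\
\hline
\end{tabular}
\end{center}
\caption{Exponents of $N$, rounded up. The two middle rows use \eqref{eq:gamma} with $\kappa=2$ on the left and $\kappa=1$ on the right.}
\label{tbl}
\end{table}

\subsection{Related work}

Taking long time steps by compressing powers of the propagator goes back to Engquist, Osher and Zhong \cite{eoz}. Demanet and Ying obtained subcubic planar solvers with wave atoms \cite{dy09} and with FIOs \cite{dy12}, both for smooth media. Wave packet parametrices reach $C^{1,1}$ coefficients \cite{smith,adsu}, and rougher coefficients on short time scales \cite{tataru}. The latter constructions also split the medium into a regular part and a small remainder, but they do not give a way to apply the remainder below the cost of time stepping. Ahmad et al.\ \cite{ahmad} use the FFT to skip time steps for constant stencils with boundaries. We know of no earlier power saving at high accuracy for general H\"older media in three dimensions.

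Our iteration is the parareal method of Lions, Maday and Turinici \cite{lmt}; see \cite{gv} for its convergence theory. That method was designed to spread the fine solves over many processors, and it increases the total work. Here it serves to turn the fine solves into matrix products, which decreases the total work. Batching matrix-vector products in order to use fast multiplication is an old device in algebraic algorithms \cite{brentkung}, and it also appears in sparse linear solvers \cite{pengvempala}.

When $u_1$ comes from one point source and has no multipathing, the image is microlocally a linear FIO applied to the data \cite{optroot}, and a butterfly algorithm is the better tool. Theorem \ref{thm:fio} is meant for general fields, such as those of simultaneous or encoded sources. For these, checkpointing \cite{symes} and randomized probing \cite{louboutin} reduce the memory but still step through time. We know of no earlier power saving for \eqref{eq:image} with general fields, even at constant speed.

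The linearization and the use of the nonuniform FFT in Section \ref{sec:fio} follow \cite{cdy07,cdy09}. The view of \eqref{eq:image} as a curved version of a matrix product was suggested by the nonlinear Loomis--Whitney inequality \cite{bcw,bht}.

\subsection{Contents}

Section \ref{sec:analysis} contains the estimates for the frozen medium and the iteration. Section \ref{sec:algo} describes the algorithm and proves Theorem \ref{thm:main}. Section \ref{sec:fio} proves Theorem \ref{thm:fio}. Section \ref{sec:disc} shows that matrix multiplication cannot be avoided, and lists what remains open.

\section{Analytical Estimates}\label{sec:analysis}

\subsection{Background}

For an integer $\kappa\ge1$, let $\omega(\kappa)$ be the exponent for multiplying an $n\times n$ matrix by an $n\times n^\kappa$ matrix over $\C$. Thus $\omega(1)=\omega$ and $\omega(\kappa)\ge\kappa+1$. We use two standard facts. The product of an $n\times n^\kappa$ matrix and an $n^\kappa\times n$ matrix has the same exponent \cite{bcs}. And
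\[
\omega(\kappa)-\kappa-1\to0\qquad\text{as }\kappa\to\infty,
\]
by a theorem of Lotti and Romani \cite{lotti}. Table \ref{tbl} also uses $\omega<2.3714$ \cite{alman} and $\omega(2)<3.252$ \cite{legall}.

Choose $\kappa$ so that
\[
\theta_\kappa=1-d\,(\omega(\kappa)-\kappa-1)>0,
\]
and put $\Lambda(\theta)=1+d\kappa+s(1+\theta)+(d+\theta)/p$. We prove Theorem \ref{thm:main} for every $\gamma$ with
\begin{equation}\label{eq:gamma}
0<\gamma<\frac{s\,\theta_\kappa}{\Lambda(\theta_\kappa)} .
\end{equation}
Fix $0<\theta<\theta_\kappa$ such that $\gamma<s\theta/\Lambda(\theta)$. Note that $\theta<1$. For a power of two $b$, set
\begin{equation}\label{eq:params}
V=b^{d\kappa},\qquad \delta=\frac1{8\cdot3^dK^3\,bV},
\end{equation}
and let $w$ be the smallest power of two with $w\ge b^{1+\theta}$. We take for $b$ the largest power of two such that
\begin{equation}\label{eq:choice}
M\,(w/N)^s\le\delta\,b^{-(d+\theta)/p}.
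\end{equation}
We may assume that $N$ is large, since otherwise time stepping has bounded cost. Then $b\asymp N^{s/\Lambda(\theta)}$. Because $s\le1$, we have $\Lambda(\theta)/s\ge2+d\kappa+\theta$, and therefore
\begin{equation}\label{eq:small}
bV,\quad w,\quad b^{d+1+\theta}\quad\text{are all }o(N).
\end{equation}
In particular $bV$ and $w$ divide $N$.

Since $d\,\omega(\kappa)=d+d\kappa+1-\theta_\kappa$, a matrix product whose three dimensions are $O(b^d)$, $O(b^d)$ and $V$, in any order, costs
\begin{equation}\label{eq:mm}
O(b^{d+1-\theta}\,V)
\end{equation}
operations.

\subsection{Freezing the coefficients}

We call the dyadic cubes of side $b$ \emph{cells}, and those of side $w$ \emph{blocks}. For a cell $Q$, let $3Q$ be the union of $Q$ and its neighbors. After at most $b$ steps of a scheme \eqref{eq:scheme} or of its adjoint, the values on $Q$ depend only on the data and the stencils in $3Q$. They can be computed by time stepping in $O(b^{d+1})$ operations.

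Let $\sigma_B$ be the average of $\sigma$ over the block $B$. A point $x\in B$ is \emph{exceptional} if $|\sigma(x)-\sigma_B|>\delta$. Let $A_0$ be the scheme whose stencil is $\sigma(x)$ at the exceptional points, and $\sigma_B$ at the other points of each block $B$. Since $A-A_0$ is a sum of $3^d$ shifts followed by multiplications of norm at most $\delta$,
\begin{equation}\label{eq:close}
\|A-A_0\|\le3^d\delta .
\end{equation}
Put $F=A^b$ and $G=A_0^b$.

\begin{lemma}\label{lem:coarse}
Each of $G$ and $G^*$ can be applied to a vector in $O(N^db^{1-\theta})$ operations.
\end{lemma}

\begin{proof}
Suppose first that $p<\infty$. By Jensen's inequality and (A2),
\[
\sum_B\sum_{x\in B}|\sigma(x)-\sigma_B|^p
\le w^{-d}\sum_{|y|<w}\sum_{x\in X}|\sigma(x+y)-\sigma(x)|^p
\le2^dN^dM^p(w/N)^{sp}.
\]
By \eqref{eq:choice}, there are at most $2^dN^db^{-d-\theta}$ exceptional points. If $p=\infty$, then (A2) and \eqref{eq:choice} show that there are none.

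Call a cell $Q$ \emph{regular} if $3Q$ lies in one block and contains no exceptional point. An exceptional point affects at most $3^d$ cells. The cells which touch the boundary of their block form a fraction at most $2db/w\le2db^{-\theta}$ of all cells. Hence the fraction of irregular cells is $O(b^{-\theta})$.

If $Q$ is regular, the stencil of $A_0$ is constant on $3Q$. We may then regard $3Q$ as a torus, because the wrap-around does not reach $Q$ in $b$ steps. On this torus we take an FFT, multiply by the $b$th power of the $m\times m$ symbol or of its adjoint, and take an inverse FFT. With repeated squaring for the power, this costs $O(b^d\log b)$.

On the irregular cells we use time stepping. The total is $O(N^d(\log b+b\cdot b^{-\theta}))$, and $\theta<1$.
\end{proof}

The frozen scheme need not be stable for $N$ steps. We only need it to be stable for $bV$ steps, and this it inherits from $A$.

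\begin{lemma}\label{lem:residual}
We have $\|G^j\|\le2K$ for $0\le j\le V$, and $\|F-G\|\le1/(4KV)$.
\end{lemma}

\begin{proof}
We use the identity
\[
A_0^n-A^n=\sum_{i=0}^{n-1}A^{n-1-i}(A_0-A)A_0^i .
\]
Suppose that $n\le bV$ and that $\|A_0^i\|\le2K$ for all $i<n$. By (A1), \eqref{eq:close} and \eqref{eq:params},
\[
\|A_0^n-A^n\|\le n\cdot K\cdot3^d\delta\cdot2K=\frac{n}{4KbV}.
\]
The right-hand side is less than $K$, so $\|A_0^n\|\le2K$. Induction gives the first claim, and the case $n=b$ gives the second.
\end{proof}

\subsection{Convergence over a window}

A \emph{window} consists of $V$ jumps of $b$ steps each. Given $Z_0$ and $\varphi_0,\dots,\varphi_{V-1}$, we want the solution of
\begin{equation}\label{eq:window}
Z_{j+1}=FZ_j+\varphi_j,\qquad0\le j<V .
\end{equation}
Start from $Z_j^{(0)}=0$ for all $j$, and iterate
\begin{equation}\label{eq:iter}
Z_0^{(k+1)}=Z_0,\qquad
Z_{j+1}^{(k+1)}=GZ_j^{(k+1)}+(F-G)Z_j^{(k)}+\varphi_j .
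\end{equation}

\begin{lemma}\label{lem:iter}
For every $k\ge0$,
\[
\max_{0\le j\le V}\|Z_j-Z_j^{(k)}\|\le2^{-k}\max_{0\le j\le V}\|Z_j\| .
\]
The same holds with $F^*,G^*$ in place of $F,G$.
\end{lemma}

\begin{proof}
Put $E_j^{(k)}=Z_j-Z_j^{(k)}$. Subtracting \eqref{eq:iter} from \eqref{eq:window} and using $E_0^{(k+1)}=0$, we find
\[
E_j^{(k+1)}=\sum_{i<j}G^{j-1-i}(F-G)E_i^{(k)} .
\]
By Lemma \ref{lem:residual}, each iteration multiplies the largest error by at most $V\cdot2K/(4KV)=1/2$. Taking adjoints changes none of the norms involved.
\end{proof}

\section{Algorithm}\label{sec:algo}

We now prove Theorem \ref{thm:main}. We show that the total cost is
\begin{equation}\label{eq:budget}
O\big(N^{d+1}b^{-\theta}\log(N/\eps)\big).
\end{equation}
This suffices, since $b^\theta\asymp N^{s\theta/\Lambda(\theta)}$ and $s\theta/\Lambda(\theta)>\gamma$.

\subsection{Preprocessing step}

The block averages, the exceptional points and the regular cells are found in $O(N^d)$ operations.

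The entry $F(x,y)$ vanishes when $|x-y|>b$. We compute each column of $F$ by taking $b$ steps from a unit vector, in $O(b^{d+1})$ operations. All of $F$ costs $O(N^db^{d+1})$, which is within \eqref{eq:budget} by \eqref{eq:small}.

Call a cell $Q$ \emph{near} if $3Q$ meets $\Gamma$. By (A3) there are $O((N/b)^{d-1})$ near cells. Taking $b$ steps on each of them, once for each of the $N/b$ jumps, costs
\begin{equation}\label{eq:near}
O\big((N/b)^{d-1}\cdot b^{d+1}\cdot N/b\big)=O(N^db).
\end{equation}
This too is within \eqref{eq:budget}. The forward snapshots obey
\[
U_{(j+1)b}=FU_{jb}+\varphi_j,\qquad\varphi_j=\sum_{i=0}^{b-1}A^{b-1-i}f_{jb+i}.
\]
The vectors $\varphi_j$ are supported in the near cells, so we compute them exactly at the cost \eqref{eq:near}.

\subsection{Evaluation step}

We process the $N/(bV)$ windows in order. Each starts from the computed final state of the one before, and runs $k$ iterations of \eqref{eq:iter}. One iteration is organized as follows.
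\begin{enumerate}
\item For each cell $Q$, multiply the submatrix of $F$ with rows in $Q$ and columns in $3Q$ by the matrix whose $V$ columns are the restrictions to $3Q$ of the previous iterates. This gives all the vectors $FZ_j^{(k)}$.
\item Subtract the vectors $GZ_j^{(k)}$.
\item Sweep through $j=0,\dots,V-1$ in \eqref{eq:iter}, with one more application of $G$ for each $j$.
\end{enumerate}
By \eqref{eq:mm}, the first step costs $O((N/b)^d\,b^{d+1-\theta}V)=O(N^db^{1-\theta}V)$. By Lemma \ref{lem:coarse}, so do the other two. Summing over iterations and windows gives
\begin{equation}\label{eq:evalcost}
O\Big(k\cdot\frac N{bV}\cdot N^db^{1-\theta}V\Big)=O(k\,N^{d+1}b^{-\theta}).
\end{equation}

It remains to choose $k$. By (A1) and \eqref{eq:norm}, all exact states have norm at most $K$. Suppose that a window starts from a state with error at most $1$. The exact evolution from that state has norm at most $K(K+1)+K$. By Lemma \ref{lem:iter}, the iteration approximates this evolution within $2^{-k}K(K+2)$.

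The error in any snapshot is the sum of at most $N$ such local errors, each propagated by a power of $A$ of norm at most $K$. It is therefore at most
\[
NK^2(K+2)\,2^{-k}.
\]
We choose $k=O(\log(N/\eps))$ so that this is at most
\[
\eps'=\frac{\eps}{3K^2N}.
\]
Since $\eps'\le1$, the hypothesis on the starting states holds by induction over the windows.

We have thus computed snapshots $\widetilde U_{jb}$ with $\|\widetilde U_{jb}-U_{jb}\|\le\eps'$ for $0\le j\le N/b$, and \eqref{eq:evalcost} agrees with \eqref{eq:budget}. This includes the final state. Time stepping on the near cells, restarted from each snapshot, gives all the traces with error at most $K\eps'$, at the cost \eqref{eq:near}.

\subsection{The adjoint field and the image}

The adjoint recursion has the same form in reversed time. The same procedure, with $F^*$ and $G^*$, gives snapshots $\widetilde W_{jb}$ with error at most $\eps'$.

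For $jb\le n<(j+1)b$, let $\widetilde U_n$ be the state obtained by running \eqref{eq:fields} forward from $\widetilde U_{jb}$. Let $\widetilde W_{n+1}$ be the state obtained by running it backward from $\widetilde W_{(j+1)b}$. These states have error at most $K\eps'$. Hence
\[
\widetilde I_e(x)=\sum_{n=0}^{N-1}\widetilde U_n(x+e)\,\widetilde W_{n+1}(x)^*
\]
differs from $I_e(x)$ by at most $N(2K^2\eps'+K^2\eps'^2)\le\eps$. We compute $\widetilde I_e$ exactly, without forming most of the intermediate states.

On the near cells we do form them, by time stepping, and accumulate the sum directly. The cost is \eqref{eq:near}.

Now let $x$ lie in a cell that is not near. During one jump the sources reach neither $x$ nor $x+e$. At those points, for $0\le i<b$,
\[
\widetilde U_{jb+i}=A^i\widetilde U_{jb},\qquad
\widetilde W_{jb+i+1}=(A^*)^{b-1-i}\widetilde W_{(j+1)b}.
\]
Therefore $\widetilde I_e(x)=S(x+e,x)$, where
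\begin{equation}\label{eq:cov}
S=\sum_{i=0}^{b-1}A^i\,C\,A^{b-1-i},\qquad
C=\sum_{j=0}^{N/b-1}\widetilde U_{jb}\,\widetilde W_{(j+1)b}^{\,*}.
\end{equation}
The $i$th term of $S(x+e,x)$ involves $C(y,y')$ only when $|y-x-e|\le i$ and $|y'-x|\le b-1-i$. This forces $|y-y'|\le b$. We may thus replace $C$ by the matrix $C^\flat$ which keeps those entries and is zero elsewhere.

For each cell $Q$, the entries $C(y,y')$ with $y\in Q$ and $y'\in3Q$ form a sum of $N/(bV)$ matrix products with inner dimension $V$. By \eqref{eq:mm}, all of $C^\flat$ costs
\[
O\Big((N/b)^d\cdot\frac N{bV}\cdot b^{d+1-\theta}V\Big)=O(N^{d+1}b^{-\theta}).
\]
Finally, set $P_0=S_1=C^\flat$ and
\[
P_i=AP_{i-1},\qquad S_{i+1}=S_iA+P_i,\qquad1\le i<b .
\]
Then $S_b=\sum_iA^iC^\flat A^{b-1-i}$. All these matrices have $O(b^d)$ entries per row, so the recursion costs $O(N^db^{d+1})$. By \eqref{eq:small} this is within \eqref{eq:budget}, and the proof of Theorem \ref{thm:main} is complete. \qed

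\medskip
The passage from snapshots to the image did not use (A2). Smoothness is needed only to obtain the snapshots.

\section{The Image of Two Fourier Integral Operators}\label{sec:fio}

The covariance \eqref{eq:cov} treats a cell as having $b^d$ unrelated degrees of freedom. In a smooth medium we can sort these by temporal frequency. Each frequency carries only $O(b^{d-1})$ plane waves, and only nearly equal frequencies contribute to the image. This gives smaller matrix products.

In this section we reset the cell size. Put
\[
b=2^{\lfloor(\log_2N)/d\rfloor},\qquad h=b/N,\qquad h_0=2^{-\lceil(\log_2N)/2\rceil}.
\]
Then $h_0\asymp N^{-1/2}$ is the parabolic scale, and $L=h_0/h$ is a positive integer. We again assume that $N$ is large. The notation $\widetilde O$ hides powers of $\log N$. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

We use the following elementary fact, in the spirit of Lemma 1 of \cite{cdy07}. Let $\rho$ be a polynomial of bounded degree in a bounded number of variables, with $|\rho|_1=O(1)$. Truncating the exponential series gives a polynomial $P$ of degree $O(\log N)$, with $|P|_1=O(1)$, which is within $N^{-D}$ of $\e(\rho)$ when all variables lie in $[-1,1]$. Its coefficients are computed in $\widetilde O(1)$ operations.

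\subsection{Local plane wave expansions}

We drop the index $j$ in \eqref{eq:fio}, and scale so that $\|\hat f\|_{\ell^1}=1$.

\begin{lemma}\label{lem:local}
In $\widetilde O(N^{d+1}/b)$ operations one can compute, for every $z=(t,x)\in h\Z^{1+d}\cap[0,1)^{1+d}$, an expansion
\begin{equation}\label{eq:local}
u(z+hy)=\sum_{k\in\Sigma_x}P_{z,k}(y)\,\e(k\cdot y)+O(N^{-D}),\qquad|y|\le1 .
\end{equation}
The polynomials have degree $O(\log N)$ and obey $\sum_k|P_{z,k}|_1=O(1)$. The set $\Sigma_x\subset\Z\times\Z^d$ does not depend on $t$. Among its elements $k=(k_0,k')$, the coordinate $k_0$ takes $O(b)$ values, and each value occurs with $O(b^{d-1})$ vectors $k'$.
\end{lemma}

\begin{proof}
\emph{Step 1: the parabolic scale.} Partition $\Omega$ into boxes $B$ as follows. Each point with $|\xi|\le N^{1/2}$ is a box by itself, and we put $\ell_B=0$. The remaining points of the shell $2^i\le|\xi|<2^{i+1}$ are cut by cubes of side $\ell_B\asymp2^{i/2}$. There are $O(N^{d/2})$ boxes. Choose a point $\xi_B$ in each.

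Fix $z_0\in h_0\Z^{1+d}\cap[0,1)^{1+d}$ and a box $B$. For $|v|\le1$ and $\xi=\xi_B+\ell_B\zeta\in B$, write
\[
\Phi(z_0+h_0v,\xi)=\Phi+h_0\nabla_z\Phi\cdot v+\nabla_\xi\Phi\cdot(\xi-\xi_B)+\rho(v,\zeta),
\]
where $\Phi$ and its gradients on the right are evaluated at $(z_0,\xi_B)$. For a single point we take $\zeta=0$.

Homogeneity bounds a derivative $\pd_v^\alpha\pd_\zeta^\beta\rho$ of total order $r\ge2$ by
\[
O\big(h_0^{|\alpha|}\,\ell_B^{|\beta|}\,|\xi_B|^{1-|\beta|}\big)=O(N^{-(r-2)/4}).
\]
Indeed, for a cube the left side is $O(|\xi_B|^{1-r/2})$ with $|\xi_B|>N^{1/2}$, and for a single point it is $O(h_0^rN^{1/2})$. In the same variables, a derivative of order $r$ of the amplitude is $O(N^{-r/4})$. So $\rho$ and $a$ are within $O(N^{-D})$ of Taylor polynomials of bounded degree with bounded coefficients.

Let $q=q(z_0,B)\in\Z^{1+d}$ be a nearest integer point to $h_0\nabla_z\Phi(z_0,\xi_B)$, and include the rounding error in the residual phase. By the fact above, the kernel $a\,\e(\Phi)$ at $(z_0+h_0v,\xi)$ equals
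\[
\e(q\cdot v)\;\e\big(\nabla_\xi\Phi(z_0,\xi_B)\cdot(\xi-\xi_B)\big)\sum_\beta R_{z_0,B,\beta}(v)\,\zeta^\beta+O(N^{-D}).
\]
Here the total degree is $O(\log N)$ and $\sum_\beta|R_{z_0,B,\beta}|_1=O(1)$.

To sum over $\xi\in B$, we must evaluate the trigonometric polynomials
\[
\chi\longmapsto\sum_{\xi\in B}\zeta^\beta\hat f(\xi)\,\e\big(\chi\cdot(\xi-\xi_B)\big)
\]
at the points $\chi=\nabla_\xi\Phi(z_0,\xi_B)$, for all $z_0$. A nonuniform FFT \cite{dutt} does this, with error at most $N^{-D}\sum_{\xi\in B}|\hat f(\xi)|$, in $\widetilde O(\ell_B^d+h_0^{-1-d})$ operations. The total over all boxes is $\widetilde O(N^{d+1/2})$. We obtain
\begin{equation}\label{eq:coarse}
u(z_0+h_0v)=\sum_BR_{z_0,B}(v)\,\e(q\cdot v)+O(N^{-D}),\qquad\sum_B|R_{z_0,B}|_1=O(1).
\end{equation}

\emph{Step 2: counting frequencies.} Write $q=Lk+r$ with $k\in\Z^{1+d}$ and $r\in\{0,\dots,L-1\}^{1+d}$. Then $k=h\nabla_z\Phi(z_0,\xi_B)+O(1)$. If $z_0=(t_0,x_0)$, assumption (B2) gives
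\begin{equation}\label{eq:cone}
|k|=O(b),\qquad|k_0-\lambda(x_0,k')|=O(1).
\end{equation}
These conditions do not involve $t_0$.

For a fixed $k_0$, the unit cubes centered at the admissible $k'$ lie in the shell where $|\lambda(x_0,\cdot)|=|k_0|+O(1)$. By homogeneity, the set where $|\lambda(x_0,\cdot)|\le\tau$ has volume $\tau^d$ times a number which is bounded by (B2). The shell therefore has volume $O(b^{d-1})$. So each $k_0$ occurs with $O(b^{d-1})$ vectors $k'$, and there are $O(b^d)$ vectors $k$ in all.

\emph{Step 3: the fine scale.} Each point $z$ in the lemma is uniquely $z_0+hn$ with $n\in\{0,\dots,L-1\}^{1+d}$. Its spatial part determines $x_0$. We let $\Sigma_x$ be the set of all $k$ that occur for this $x_0$, at any $t_0$. By Step 2 it has the required properties.

The point $z+hy$ corresponds to $v=(n+y)/L$, which obeys $|v|\le1$. Since $k\cdot n$ is an integer,
\[
\e(q\cdot v)=\e(k\cdot y)\,\e(r\cdot n/L)\,\e(r\cdot y/L).
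\]
Replace the last factor by a polynomial in $y$, and expand its product with $R_{z_0,B}(v)$ in monomials $v^\mu y^\nu$. For fixed $z_0,k,\mu,\nu$, the sum over the boxes $B$ which have this value of $k$ is a discrete Fourier transform from $r$ to $n$, of size $L^{1+d}$. We compute it by the FFT. Substituting $v=(n+y)/L$ then gives \eqref{eq:local}. The substitution does not increase $|\cdot|_1$, because $(n_i+1)/L\le1$.

This step costs
\[
\widetilde O\big(h_0^{-1-d}(N^{d/2}+b^dL^{1+d})\big)=\widetilde O(N^{d+1/2}+N^{d+1}/b).
\]
Since $b\le N^{1/2}$, the lemma follows.
\end{proof}

\subsection{Correlating the expansions}

\begin{proof}[Proof of Theorem \ref{thm:fio}]
Scale both inputs to have unit $\ell^1$ norm, and apply Lemma \ref{lem:local} to both fields. Fix $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\psi(\tau-j)=1$. Fix a corner $x\in h\Z^d\cap[0,1)^d$, and write $y=(y_0,y')$ with $y'\in[0,1)^d$. Because of the taper in (B1),
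\[
I(x+hy')=h\sum_{j=0}^{N/b-1}\int\psi(y_0)\,(u_1\overline{u_2})(jh+hy_0,\,x+hy')\dif y_0 .
\]
Let $\alpha_j(k,\mu)$ be the coefficient of $y^\mu\,\e(k\cdot y)$ in the expansion of $u_1$ at $(jh,x)$. Define $\beta_j(l,\nu)$ in the same way for $u_2$. Split each multi-index as $\mu=(\mu_0,\mu')$, and put
\[
C(k,\mu;l,\nu)=h\sum_j\alpha_j(k,\mu)\,\overline{\beta_j(l,\nu)},\qquad
m_i(n)=\int\psi(\tau)\,\tau^i\,\e(n\tau)\dif\tau .
\]
Then
\begin{multline}\label{eq:assemble}
I(x+hy')=\sum_{k,\mu,l,\nu}C(k,\mu;l,\nu)\,m_{\mu_0+\nu_0}(k_0-l_0)\\
\times(y')^{\mu'+\nu'}\,\e\big((k'-l')\cdot y'\big)+O(N^{-D}).
\end{multline}

Lemma \ref{lem:local} gives $\sum|C|=O(1)$. Integration by parts gives $|m_i(n)|\le C_J(1+i)^J|n|^{-J}$ for every $J$ and $n\ne0$, and here $i=O(\log N)$. Dropping the terms with $|k_0-l_0|>N^{\eta/3}$ therefore changes \eqref{eq:assemble} by $O(N^{-D})$. The remaining numbers $m_i(n)$ depend only on $\psi$. The trapezoidal rule with $N$ points computes them to any fixed polynomial accuracy, at negligible cost.

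There remain $\widetilde O(bN^{\eta/3})$ choices of $(k_0,l_0,\mu,\nu)$. For each choice, the array of values of $C$ indexed by $(k',l')$ is a product of two matrices. Its outer dimensions are $O(b^{d-1})$, because the frequency sets do not depend on $j$. Its inner dimension is $N/b$. All three dimensions are $O(N^{(d-1)/d})$, so the product costs $O(N^{(d-1)\omega/d+\eta/3})$.

The output points in this cell have $y'\in b^{-1}\Z^d\cap[0,1)^d$. For each $\mu'+\nu'$, we add up the coefficients in \eqref{eq:assemble} according to $k'-l'$ modulo $b$, and apply one FFT of size $b^d$. This is within the cost of the matrix products.

There are $(N/b)^d=O(N^{d-1})$ cells, so the total cost of this stage is
\[
\widetilde O\big(N^{d-1}\cdot N^{1/d}\cdot N^{(d-1)\omega/d+2\eta/3}\big)=O\big(N^{d+(d-1)(\omega-1)/d+\eta}\big).
\]
The cost of Lemma \ref{lem:local} is $\widetilde O(N^{d+(d-1)/d})$, which is no larger because $\omega\ge2$.
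\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Matrix multiplication cannot be avoided}

One might hope to prove Theorem \ref{thm:main} with transforms alone, or to reach the nearly linear cost available for a single smooth FIO. For the class of schemes in the theorem, any power saving already contains a subcubic algorithm for matrix products.

\begin{proposition}\label{prop:lower}
Take $m=2$, $s=1$, $p=\infty$, $K=M=3$, $\Gamma=\emptyset$ and $\eps=N^{-d}/3$. Suppose an algorithm computes either $U_N$ or the image to accuracy $\eps$ in $T(N)$ operations, for every scheme and all data obeying (A1), (A2) and \eqref{eq:norm}. Then $N^{d-2}$ products of $N\times N$ zero-one matrices can be computed with $T(N)+O(N^d)$ operations and roundings. For the image, schemes with constant coefficients suffice.
\end{proposition}

\begin{proof}
The last $d-2$ coordinates will label the products, and we suppress them. Let $e_1,e_2$ be the first two unit vectors. For a zero-one function $\mu$ on $X$, consider the scheme
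\[
(AU)^1(x)=U^1(x-e_1),\qquad(AU)^2(x)=U^2(x-e_2)+N^{-1}\mu(x)\,U^1(x).
\]
It has $\|A\|\le1+1/N$, and its stencil varies by at most $1/N$. So (A1) and (A2) hold. Let $P,Q$ be the matrices to be multiplied, with indices modulo $N$. Define $u$ by $u(j-k,k)=Q(k,j)$, and take $U_0=N^{-d/2}(u,0)$.

For the final state, choose $\mu=P$. Then
\begin{align*}
N^{1+d/2}\,U_N^2(x)&=\sum_{n=0}^{N-1}\mu(x_1,x_2+n+1)\,u(x_1-n,x_2+n+1)\\
&=(PQ)(x_1,x_1+x_2+1).
\end{align*}

For the image, choose $\mu=0$. Then $A$ is unitary and $A^N$ is the identity, so $W_n=A^nW_N$. Take $W_N=N^{-d/2}(0,v)$, where $v(i,k-i-1)=P(i,k)$. Also replace $u$ by the function with $u(k-j,j)=Q(k,j)$. The $(1,2)$ entry of $N^dI_0(x)$ is
\[
\sum_{n=0}^{N-1}u(x_1-n,x_2)\,v(x_1,x_2-n-1)=(PQ)(x_1,x_2),
\]
as one sees by putting $k=x_1+x_2-n$.

In both cases the accuracy $\eps$ determines the integer entries of $PQ$.
\end{proof}

In the plane, for instance, a nearly linear solver for all stable schemes with Lipschitz coefficients would multiply zero-one matrices in nearly quadratic time. The proposition concerns the class \eqref{eq:scheme}. We have not proved such a reduction for the acoustic scheme alone.

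\subsection{What is not covered}

Assumption (A2) excludes media which change by order one between neighboring grid points almost everywhere. In that case we have no cheap propagator close to $F$, and our iteration does not help. The step from snapshots to the image remains valid.

Both theorems count exact arithmetic. We have not analyzed rounding errors or run numerical experiments, and we make no claim that the algorithms are competitive at present grid sizes. Theorem \ref{thm:main} reproduces the discrete scheme; how well that scheme approximates the differential equation is a separate question.

The exponent \eqref{eq:gamma} is unlikely to be optimal. The proof treats the residual as an arbitrary banded matrix, whereas Theorem \ref{thm:fio} gains by sorting waves according to temporal frequency. Combining the two ideas should improve it. For the planar image of two FIOs, it would be interesting to know whether the exponent $(3+\omega)/2$ can be lowered to $\omega$.

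\appendix
\section{The Staggered Acoustic Scheme}

Let $\nabla$ be the forward difference gradient on $X$, so that $\|\nabla\|\le2\sqrt d$. The staggered leapfrog scheme for a pressure $P$ and a velocity $v$ is
\[
P'=P-\alpha\,\nabla^*v,\qquad v'=v+\beta\,\nabla P' .
\]
The positive functions $\alpha$ and $\beta$ are the bulk modulus and the inverse density, multiplied by the ratio of the time step to the mesh size. Substituting the first equation into the second puts the scheme in the form \eqref{eq:scheme}, with $m=d+1$.

Suppose that $\alpha$ and $\beta$ are bounded above and below by positive constants, and that the strict CFL condition $d\max\alpha\max\beta\le\nu^2$ holds with a fixed $\nu<1$. Put
\[
E=\|\alpha^{-1/2}P\|^2+\|\beta^{-1/2}v\|^2 .
\]
In one step the first term changes by $-\mathrm{Re}\,\langle\nabla(P+P'),v\rangle$, and the second by $\mathrm{Re}\,\langle\nabla P',v+v'\rangle$. Hence $E-\mathrm{Re}\,\langle\nabla P,v\rangle$ is conserved. Since $|\langle\nabla P,v\rangle|\le\nu E$, the conserved quantity is equivalent to the squared $\ell^2$ norm, uniformly in $N$. This proves (A1).

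Now let $\alpha$ and $\beta$ be the averages, over the mesh cubes, of periodic functions $\phi$ which satisfy $\|\phi(\cdot+y)-\phi\|_{L^p}=O(|y|^s)$. By Jensen's inequality, the grid functions obey the discrete bound in (A2). The entries of the stencil are fixed polynomials in neighboring values of $\alpha$ and $\beta$, so they obey it too. This covers $C^s$ media with $p=\infty$, and media of bounded variation with $s=p=1$. Finally, (A3) holds when $\Gamma$ lies in a bounded number of coordinate hyperplanes.

\end{document}
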